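# INCREMENTAL BUNDLE METHODS WITHOUT KNOWN LIPSCHITZ CONSTANTS: OPTIMAL ORACLE COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incremental bundle methods of van Ackooij and Frangioni minimize a sum of $m$ convex functions by means of upper models. They need a known global Lipschitz constant $L^k$ for each component and come with no bound on the number of oracle calls. We give a deterministic method that does not need these constants, and we determine what ignoring them costs. For problems over a closed convex subset of a Euclidean ball of radius $R$, we prove that: (i) with exact oracles, an $\varepsilon$-optimal point is found and certified in $O((LR/\varepsilon)^2+\Lambda R/\varepsilon+mJ)$ component calls, where $L=\sum_kL^k$, $\Lambda=(\sum_k\sqrt{L^k})^2$, and $J\le1+(LR/\varepsilon)^{2/3}$ is an explicit integer; (ii) for every list of constants and every $\varepsilon<LR/2$, this is optimal up to a universal factor among deterministic methods in high dimension, even those that know the list up to a permutation; (iii) knowing each constant replaces $mJ$ by $m$, which saves a factor of at most $O(m^{1/3})$, and this factor is attained; (iv) lower oracles with unknown bounded errors add only $1+\eta$ times their total error, for any $\eta\in(0,1]$, provided that their components are globally Lipschitz and can be evaluated outside the feasible set.

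**Key words.** nonsmooth optimization, bundle methods, incremental approach, inexact oracles, oracle complexity

**AMS subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction.

The subject of this paper is the problem

$$\min\Big\{f(x)=f^0(x)+\sum_{k\in\mathcal K}f^k(x)\ :\ x\in X\Big\},\tag{1.1}$$

where $|\mathcal K|=m$, the set $X\subseteq\mathbb R^n$ is closed and convex, and all functions are finite and convex on $\mathbb R^n$. The set $X$ and the "easy" term $f^0$ are given explicitly. Each component $f^k$ is accessed through its own, possibly inexact, first-order oracle. In Lagrangian relaxation every call requires solving a subproblem, so we measure cost by the number of component calls.

Van Ackooij and Frangioni [14] introduced bundle methods for (1.1) that may skip components at both null steps (NS) and serious steps (SS). The missing function values are supplied by *upper models*, which rest on the assumption that

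$$\text{a global Lipschitz constant }L^k\text{ of }f^k\text{ is known for every }k\in\mathcal K.\tag{1.2}$$

They prove convergence for oracles of arbitrary accuracy [14, Theorem 3.4] and for mixtures of oracles with bounded errors [14, Theorem 4.16]. These theorems do not bound the number of calls. Moreover, the relevant constants are seldom known. Once a linearization of $f^k$ has been moved into $f^0$, what matters is how much the slope of $f^k$ varies in the region explored. This may be negligible for most components and large for a few, with no indication of which.

Later work has addressed these issues only in part. The asynchronous level methods of [5] can replace Lipschitz bounds by coordination steps, and Fischer's proximal bundle method [3] learns the required information during the run. To our knowledge, neither has been shown to need fewer calls than full evaluation. With $L=\sum_kL^k$ and a domain of radius $R$, the fully evaluated level method [8] needs no constants and makes $O(m(LR/\varepsilon)^2)$ component calls. The standard estimate for cyclic incremental subgradient methods is of the same order [11, 9]. Stochastic subgradient methods [12] reach expected error $\varepsilon$ in $O((LR/\varepsilon)^2)$ calls if they sample in proportion to known $L^k$. With uniform sampling their bound is $O(m\sum_k(L^kR/\varepsilon)^2)$. For equal constants, Woodworth and Srebro [15] prove that deterministic methods need $\Omega(mLR/\varepsilon)$ calls.

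We remove (1.2) and find the deterministic complexity for every list of constants. It is governed by two quantities. With $\varphi(a)=\max\{a,\sqrt a\}$, let

$$S(\varepsilon)=\sum_{k\in\mathcal K}\varphi\Big(\frac{L^kR}{\varepsilon}\Big),\qquad J(\varepsilon)=\min\Big\{N\in\{1,2,\dots\}:\sum_{k\in\mathcal K}\min\Big\{1,\frac{L^kR}{\varepsilon\sqrt N}\Big\}\le N\Big\}.\tag{1.3}$$

Writing $\Lambda=(\sum_k\sqrt{L^k})^2\le mL$, the definitions give

$$\max\Big\{\frac{L^2R^2}{\varepsilon^2},\frac{\Lambda R}{\varepsilon}\Big\}\le S^2\le\frac{2L^2R^2}{\varepsilon^2}+\frac{2\Lambda R}{\varepsilon},\qquad J\le\min\Big\{m,\ 1+\Big(\frac{LR}{\varepsilon}\Big)^{2/3}\Big\}.\tag{1.4}$$

They also give $S(\varepsilon/c)\le cS(\varepsilon)$ and $J(\varepsilon/c)\le cJ(\varepsilon)$ for every integer $c\ge1$.

Our main result is that a single method, told nothing about the $L^k$, needs $O(S^2+mJ)$ calls (Theorem 3.4). For $\varepsilon<LR/2$ and large $n$, no deterministic method does better by more than a universal factor, even if it knows the constants up to a permutation (Theorem 4.1). Under (1.2) the bound drops to $O(S^2+m)$. Hence (1.2) is worth at most a factor $O(m^{1/3})$.

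This factor does occur. Let $\lfloor m^{1/3}\rfloor$ components have equal constants, let the others vanish, and take $\varepsilon$ of order $LR/\sqrt m$ as in Corollary 4.6. The orders of the bounds are then as follows.

| Method | Constants | Calls |
|---|---|---|
| level method [8] | unknown | $m^2$ |
| uniformly sampled subgradients [12] | not used for sampling | $m^{5/3}$ |
| Theorem 3.4 | unknown | $m^{4/3}$ |
| Theorem 3.5 | known | $m$ |

In this example $m^{4/3}$ is optimal in high dimension even among randomized methods that call the oracles at feasible points.

Several ideas are borrowed. Upper models and their aggregation come from [14], and damping noise by a longer step goes back to [7]. One of our stabilizing terms is a pathwise form of the $L^2$ inequality for martingale transforms [1], a device used for online learning in [4]. Another is a discrete sweeping process [10]. The lower bounds use resisting oracles [13] and chains of hidden directions [15]. In particular, the exponent $2/3$ arises from a hidden chain like the one that Carmon, Jambulapati, Jin, and Sidford [2] use for a *maximum* of convex functions.

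Section 2 describes the oracles, the models, and the master problem. Section 3 states and analyzes the algorithm, including its extension to unbounded sets. Section 4 proves the lower bounds, and section 5 draws conclusions.

## 2. Ingredients of the algorithm.

Until section 3.5 we minimize $f$ over $X_R$, the intersection of $X$ with a Euclidean ball of radius $R$ centered at a point of $X$. After a translation and a scaling, which multiplies all slopes by $R$, the center is $0$ and $R=1$.

### 2.1. The oracle.

A call to the oracle $\mathcal O^k$ at $x$ gives a slope $z$ and values $\underline f$, $\bar f$ such that

$$f^k(\cdot)\ge\underline f+\langle z,\cdot-x\rangle,\qquad f^k(x)\le\bar f\le\underline f+\bar\varepsilon^k.\tag{2.1}$$

The errors $\bar\varepsilon^k\ge0$ need not be known, and we put $\bar\varepsilon=\sum_k\bar\varepsilon^k$. An oracle may also fail to disclose a valid $\bar f$, as the "cheating" oracles of [14] do. We then set $\bar f=\underline f+\bar\varepsilon^k$ for the analysis. This is legitimate because upper values enter only the final certificate and never influence the iterates. Thus (2.1) covers any mixture of the lower oracles of [14, section 4].

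**Assumption 1.** *For each $k\in\mathcal K$ one of the following holds.*

(i) *$f^k$ is globally Lipschitz, with an unknown constant $L^k$, and $\mathcal O^k$ accepts any point of $\mathbb R^n$.*

(ii) *At points of $X$, $\mathcal O^k$ is exact or delivers any requested positive accuracy. The user then chooses $\bar\varepsilon^k$, and $L^k$ denotes any bound, unknown to the method, on the norms of the slopes returned on $X_R$.*

In case (i) all returned slopes satisfy $\|z\|\le L^k$, because they belong to global affine minorants. In case (ii) a finite $L^k$ always exists, because the $\bar\varepsilon^k$-subdifferential of a finite convex function is bounded on bounded sets. Case (ii) therefore involves no Lipschitz hypothesis.

### 2.2. Lower models.

A lower model of $f^k$ is a maximum of finitely many linearizations (2.1), or of convex combinations of them. We only require the model used right after a call to include the linearization just obtained. It may consist of that linearization alone.

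### 2.3. Upper models.

An *upper pair* for $f^k$ is a pair $(a,U)$ with $f^k(a)\le U$. Convex combinations of upper pairs are upper pairs. Under (1.2), a pair yields the estimate $U+L^k\|x-a\|$ at any $x$, as in [14]. We replace $L^k$ by a slope measured along the ray from $a$ through $x$.

To *probe $x$ from $(a,U)$* with parameter $\omega\in(0,1]$, call $\mathcal O^k$ at $q=a+(x-a)/\omega$ and form

$$\hat f^k=U+\langle z,x-a\rangle+\omega(\bar f-\underline f).\tag{2.2}$$

**Lemma 2.1.** *The pair $(x,\hat f^k)$ is an upper pair.*

*Proof.* Convexity gives $f^k(x)\le(1-\omega)f^k(a)+\omega\bar f$. By (2.1), $\underline f\le f^k(a)+\langle z,q-a\rangle$. Combine the two, using $\omega(q-a)=x-a$ and $f^k(a)\le U$. ∎

Given $\eta\in(0,1]$ and an integer $N\ge1$, we take $\omega=\eta/N$ in case (i) of Assumption 1. In case (ii) we take $\omega=1$, so that $q=x$, and request accuracy $\eta\bar\varepsilon^k/N$. In both cases

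$$0\le\omega(\bar f-\underline f)\le\eta\bar\varepsilon^k/N.\tag{2.3}$$

No other form of noise reduction is needed.

### 2.4. The master problem.

Master problems are solved in an *inner loop*, each after at most one new call. The parameters of the loop are integer frequencies $p^k\ge1$, slope guesses $\ell^k\ge0$, and numbers $\lambda,\rho>0$. We put $w^k=\ell^k/p^k$ and $\kappa^k=\ell^kp^k$, and require

$$\sum_{k\in\mathcal K}w^k\le\lambda/2.\tag{2.4}$$

Component $k$ is scheduled at the times $0,1/p^k,\dots,(p^k-1)/p^k$. Sort these $P=\sum_kp^k$ events by time, breaking ties arbitrarily. Let $k_t$ and $\tau_t$ be the component and the time of the $t$th event, and set $\tau_{P+1}=1$. Define $\theta_0^k=\theta_{P+1}^k=0$ and

$$\theta_t^k=\frac{|\{i\le t:k_i=k\}|}{p^k}-\tau_t\in\Big[0,\frac1{p^k}\Big],\qquad t=1,\dots,P.\tag{2.5}$$

The inclusion holds because the first $t$ events include all those with time less than $\tau_t$ and none with greater time.

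The loop receives a point $x\in X_R$, a center $c$, and vectors $s=(s^k)_{k\in\mathcal K}$. It sets $(x_{-1},c_{-1},s_{-1})=(x,c,s)$ and performs the following steps for $t=0,\dots,P$.

**(a)** If $t=0$, let $F_0=0$. Otherwise call $\mathcal O^{k_t}$ at $x_{t-1}$, take a lower model $\check f_t$ of $f^{k_t}$ that includes the new linearization, and let
$$F_t=\check f_t/p^{k_t}+(\tau_{t+1}-\tau_t)f^0.$$

**(b)** With $\lambda_t=\lambda-\sum_k\kappa^k\theta_t^k\theta_{t+1}^k$ and $r_t=\sum_k\kappa^k(\theta_t^k-\theta_{t+1}^k)s_{t-1}^k$, solve

$$x_t=\operatorname*{argmin}_{u\in X_R}\Big\{F_t(u)+\langle r_t,u\rangle+\frac{\lambda_t}2\|u-x_{t-1}\|^2+\frac\lambda2\big(\|u-c_{t-1}\|-\rho\big)_+^2\Big\}.\tag{2.6}$$

**(c)** Put $d_t=x_t-x_{t-1}$ and $s_t^k=s_{t-1}^k+\theta_t^kd_t$. Let $c_t$ be the projection of $c_{t-1}$ onto the ball of radius $\rho$ around $x_t$.

By (2.4) and (2.5), $\lambda_t\ge\lambda/2$, so (2.6) is strongly convex. The loop returns $x_P$, $c_P$, and

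$$v=\sum_{t=1}^P(\tau_{t+1}-\tau_t)x_t\in X_R,\qquad F=\sum_{t=1}^PF_t\le f.$$

It also returns, for each $k$, the averages $b^k$, $\underline\beta^k$, $\bar\beta^k$ of the points, lower values, and upper values of its $p^k$ calls. Thus $(b^k,\bar\beta^k)$ is an upper pair.

Problem (2.6) is a proximal master problem with two extra terms. The linear term keeps the averages of the individual components close to the common average, with a force proportional to the guess $\ell^k$. The last term is a soft trust region whose center is dragged along by the iterates. It protects the components whose guess turns out to be too small.

## 3. The base algorithm.

### 3.1. Presentation of the algorithm.

The algorithm runs in stages $N=1,2,4,\dots$, and a stage attempts to perform $N$ SS. It maintains an incumbent $\bar x$ and, for each $k$, an upper pair $(a^k,U^k)$ and an upper estimate $\hat f^k$ of $f^k(\bar x)$. The slope guess is tied to the frequency by

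$$\ell(p)=\delta\min\big\{p\sqrt{N/m},\ p^2N/m\big\}.\tag{3.1}$$

**0 (Input)** Choose $\delta>0$ and $\eta\in(0,1]$. Set $N\leftarrow1$.

**1 (New stage)** Set $\sigma\leftarrow\delta\sqrt N$, $\lambda\leftarrow10N\delta$, $\rho\leftarrow2\sigma/\lambda$, and $j\leftarrow0$. Set $x$, $c$, $\bar x$ and all $a^k$, $U^k$, $\hat f^k$ to zero, and all $p^k$ to $1$.

**2 (Inner loop)** Run the inner loop from $(x,c,s)$, with $s^k=j(\bar x-a^k)$ and $\ell^k=\ell(p^k)$. Let $\bar x_+=(j\bar x+v)/(j+1)$.

**3 (Probes)** For each $k$, probe $\bar x_+$ from the *long pair* and from the *short pair*, which are, respectively,
$$\frac{j\,(a^k,U^k)+(b^k,\bar\beta^k)}{j+1}\qquad\text{and}\qquad\frac{j\,(\bar x,\hat f^k)+(b^k,\bar\beta^k)}{j+1}.$$
Let $g^k$ be the largest norm of a slope returned by $\mathcal O^k$ in this execution of Steps 2 and 3. Let $\mathcal Z=\{k:g^k>\ell^k\}$.

**4 (SS/NS test)** If $\sum_{k\in\mathcal Z}g^k>\sigma$, declare an NS and go to Step 5. Otherwise perform an SS:

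- set $(x,c,\bar x,j)\leftarrow(x_P,c_P,\bar x_+,j+1)$;
- for $k\notin\mathcal Z$, replace $(a^k,U^k)$ by the long pair and $\hat f^k$ by the result of its probe;
- for $k\in\mathcal Z$, replace $\hat f^k$ by the result of the probe from the short pair.

**5 (Reset)** For each $k\in\mathcal Z$, set $(a^k,U^k)\leftarrow(\bar x,\hat f^k)$. Replace $p^k$ by the smallest power of two $p$ such that $\ell(p)\ge g^k$ and, if $g^k>\sigma$, also $p\ge m/N$.

**6 (Stopping condition)** If $j=N$, stop. Return $\bar x$, the value $\hat f=f^0(\bar x)+\sum_k\hat f^k$, and the average $\check f$ of the models $F$ of the $N$ SS of this stage. Otherwise, if $\sum_kp^k>5m$ or the stage has had more than $11N$ NS, double $N$ and go to Step 1. In all other cases go to Step 2.

The values assigned to $U^k$ and $\hat f^k$ while $j=0$ receive weight zero. For $j\ge1$, Lemma 2.1 and induction show that $(a^k,U^k)$ and $(\bar x,\hat f^k)$ are upper pairs. Each reset at least doubles $p^k$, since $\ell(\cdot)$ is increasing. Finally, $\sum_kp^k\le5m$ whenever Step 2 is executed, so (3.1) gives

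$$w^k\le\frac{\delta Np^k}m,\qquad\sum_kw^k\le5N\delta=\frac\lambda2,\qquad\sum_k\frac{(\ell^k)^2}{p^k}\le5N\delta^2.\tag{3.2}$$

In particular, (2.4) holds.

The reason for the short pair is that a newly discovered large slope is then charged only for the displacement of one inner loop. If the discoveries are too large even for that, only that inner loop is discarded.

### 3.2. Convergence of the main loop.

For a fixed $u\in X_R$ let

$$Q(x,c,s)=\frac\lambda2\|x-u\|^2+\frac\lambda2\|c-u\|^2+\sum_k\frac{\kappa^k}2\|s^k\|^2.$$

All we need to know about the inner loop is the next lemma, proved in section 3.3. It does not assume that the guesses $\ell^k$ are correct.

**Lemma 3.1.** *Assume (2.4). Let $g^k$ bound the norms of the slopes returned by $\mathcal O^k$ in the inner loop, and let $\Gamma=\sum_{t=0}^P\|c_t-c_{t-1}\|$. Then*

$$s_P^k=s^k+v-b^k,\qquad\|v-b^k\|\le2\rho+\Gamma,\tag{3.3}$$

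*and, for every $u\in X_R$,*

$$f^0(v)+\sum_k\underline\beta^k+Q(x_P,c_P,s_P)+\lambda\rho\Gamma\le F(u)+Q(x,c,s)+\frac1\lambda\sum_k\frac{(g^k)^2}{p^k}.\tag{3.4}$$

We first show that any completed stage solves the problem, and then that a stage is completed once $N$ is large enough.

**Lemma 3.2.** *If the algorithm stops, then $f(\bar x)\le\hat f\le\check f(u)+17\delta+(1+\eta)\bar\varepsilon$ for all $u\in X_R$.*

*Proof.* The first inequality holds because the $(\bar x,\hat f^k)$ are upper pairs.

Call *nominal* the values of $U^k$ and $\hat f^k$ obtained when $\bar f$ is replaced by $\underline f$ in every oracle answer. This replacement changes no iterate. By (2.3) and induction, after $j$ SS the actual values exceed the nominal ones by at most $(1+j\eta/N)\bar\varepsilon^k$. It therefore suffices to prove $\hat f\le\check f(u)+17\delta$ for nominal values, which we use from now on.

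With $s^k=j(\bar x-a^k)$, between iterations we have

$$j\hat f^k\le jU^k+\ell^k\|s^k\|.\tag{3.5}$$

Indeed, equality holds initially and after a reset. After an SS with $k\notin\mathcal Z$, (3.5) follows from (2.2) and $g^k\le\ell^k$. An NS changes nothing for $k\notin\mathcal Z$. We shall also use the elementary inequality

$$\ell^k\|y\|\le\frac{\kappa^k}2\|y\|^2+\frac{w^k}2\qquad\text{for all }y\in\mathbb R^n.\tag{3.6}$$

Consider the potential

$$\Phi=jf^0(\bar x)+\sum_kjU^k+Q(x,c,s).$$

At the start of the final stage, $\Phi\le\lambda$. A reset makes $s^k=0$, so the accompanying change of $\kappa^k$ does not affect $\Phi$. Below, $\ell^k$, $w^k$, and $\kappa^k$ have the values used in the current inner loop.

*Null steps.* For $k\in\mathcal Z$, the term $jU^k+\frac12\kappa^k\|s^k\|^2$ is replaced by $j\hat f^k$. By (3.5) and (3.6), $\Phi$ increases by at most $\sum_{k\in\mathcal Z}w^k/2$.

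*Serious steps.* By convexity, $(j+1)f^0(\bar x_+)\le jf^0(\bar x)+f^0(v)$. For $k\notin\mathcal Z$, the new $s^k$ equals $s_P^k$ by (3.3), and the new contribution of $k$ to $\Phi$ is

$$jU^k+\underline\beta^k+\frac{\kappa^k}2\|s_P^k\|^2.$$

For $k\in\mathcal Z$, it is $j\hat f^k+\underline\beta^k+\langle z,v-b^k\rangle$, where $z$ is the slope of the short probe. Apply (3.5), then $\|s^k\|\le\|s_P^k\|+\|v-b^k\|$, then (3.6) and $\ell^k<g^k$. The contribution is at most

$$jU^k+\underline\beta^k+\frac{\kappa^k}2\|s_P^k\|^2+\frac{w^k}2+2g^k\|v-b^k\|.$$

Since $\sum_{k\in\mathcal Z}g^k\le\sigma$, Lemma 3.1 shows that $\Phi$ increases by at most

$$F(u)+\frac1\lambda\sum_k\frac{(g^k)^2}{p^k}-\lambda\rho\Gamma+2\sigma(2\rho+\Gamma)+\sum_{k\in\mathcal Z}\frac{w^k}2.$$

The terms in $\Gamma$ cancel because $\lambda\rho=2\sigma$. By (3.2), $\sum_k(g^k)^2/p^k\le5N\delta^2+\sigma^2=6N\delta^2$. Also, $4\sigma\rho=8N\delta^2/\lambda$. Hence the increase is at most $F(u)+1.4\,\delta+\sum_{k\in\mathcal Z}w^k/2$.

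*Summation.* At termination, (3.5) and (3.6) give $N\hat f\le\Phi+\sum_{k\notin\mathcal Z}w^k/2$, where $\mathcal Z$ refers to the last iteration. Including these last terms, $w^k/2$ has been charged at most once for each value of $p^k$ used in the stage. These values are distinct powers of two, so their sum is less than twice the last one used. By (3.2), all the charges add up to at most $5N\delta$. Consequently,

$$N\hat f\le10N\delta+N\check f(u)+1.4N\delta+5N\delta.\qquad∎$$

**Lemma 3.3.** *Every stage makes at most $84mN$ calls. A stage with $N\ge\max\{J(\delta),S(\delta)^2/m\}$ is completed.*

*Proof.* A stage has at most $12N$ iterations, each making $\sum_kp^k+2m\le7m$ calls.

Now let $N$ be as stated. The sum in the definition of $J$ is nonincreasing in $N$, so

$$\sum_k\min\{1,L^k/\sigma\}\le N.\tag{3.7}$$

In particular, at most $N$ components have $L^k>\sigma$. The condition $\ell(p)\ge g$ is equivalent to $p\ge\sqrt{m/N}\,\varphi(g/\delta)$. Thus, throughout the stage,

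$$\sum_kp^k\le m+2\sqrt{m/N}\,S(\delta)+\frac{2m}N\,\big|\{k:L^k>\sigma\}\big|\le5m.$$

It remains to count the NS. Consider first those in which some $k\in\mathcal Z$ has $g^k>\sigma$. The new $p^k$ is at least $m/N$ and at least twice the old one, so it grows by at least $m/(2N)$. The total growth is at most $4m$, so there are at most $8N$ such steps.

In each remaining NS, the numbers $g^k$, $k\in\mathcal Z$, are at most $\sigma$ and add up to more than $\sigma$. Fix $k$. Let $g_1,g_2,\dots$ be the values of $g^k$ at its successive resets, and $\ell_1,\ell_2,\dots$ the resulting guesses. Then $g_i\le\ell_i<g_{i+1}$ and $\ell_{i+1}\ge2\ell_i$, whence $g_1+\dots+g_i\le3g_i$. The $g_i$ not exceeding $\sigma$ therefore add up to at most $3\min\{L^k,\sigma\}$. By (3.7) there are at most $3N$ such NS. Neither reason for abandoning the stage can occur. ∎

**Theorem 3.4.** *Let Assumption 1 hold, and let $\varepsilon>0$ and $\eta\in(0,1]$. With $\delta=\varepsilon/17$, the algorithm stops after at most*

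$$336\max\{S(\delta)^2,\ mJ(\delta)\}=O\big(S(\varepsilon)^2+mJ(\varepsilon)\big)$$

*component calls, where the implied constant is universal. It returns $\bar x\in X_R$ and a convex $\check f\le f$ such that*

$$f(\bar x)-\min_{X_R}f\le\hat f-\min_{X_R}\check f\le\varepsilon+(1+\eta)\bar\varepsilon.\tag{3.8}$$

*If all oracles disclose $\bar f$, the middle term is a computable a posteriori bound.*

*Proof.* By Lemma 3.3, the last stage has $N<2\max\{J(\delta),S(\delta)^2/m\}$, and all stages together make at most $168mN$ calls. Lemma 3.2 gives (3.8). ∎

### 3.3. The inner loop.

*Proof of Lemma 3.1.* Since $\tau_1=0$, we have

$$v=x_0+\sum_{t=1}^P(1-\tau_t)d_t,\qquad b^k=x_0+\sum_{t=1}^P\frac{|\{i>t:k_i=k\}|}{p^k}\,d_t.$$

Subtracting gives $v-b^k=\sum_t\theta_t^kd_t=s_P^k-s^k$. Each $x_t$ with $t\ge0$ lies within $\rho$ of $c_t$. The convex hull of these points therefore has diameter at most $2\rho+\Gamma$, and it contains $v$ and $b^k$. This proves (3.3).

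Put $y_t=\sum_k\kappa^k\theta_{t+1}^ks_t^k$. Then $y_{-1}=y_P=0$ and $r_t+\lambda_td_t=\lambda d_t-(y_t-y_{t-1})$. The gradient at $x_t$ of the last term in (2.6) is $\lambda(c_t-c_{t-1})$. Optimality of $x_t$ thus gives

$$F_t(x_t)+\big\langle\lambda d_t+\lambda(c_t-c_{t-1})-(y_t-y_{t-1}),\ x_t-u\big\rangle\le F_t(u).\tag{3.9}$$

We sum the three parts of the scalar product over $t=0,\dots,P$. First,

$$\sum_t\langle d_t,x_t-u\rangle=\frac12\|x_P-u\|^2-\frac12\|x-u\|^2+\frac12\sum_t\|d_t\|^2.$$

Second, whenever $c_t\ne c_{t-1}$, the vector $x_t-c_t$ has length $\rho$ and the direction of $c_t-c_{t-1}$. Writing $x_t-u=(x_t-c_t)+(c_t-u)$, we get

$$\sum_t\langle c_t-c_{t-1},x_t-u\rangle\ge\rho\Gamma+\frac12\|c_P-u\|^2-\frac12\|c-u\|^2.$$

Third, summation by parts and (2.5) give

$$\begin{aligned}-\sum_t\langle y_t-y_{t-1},x_t-u\rangle&=\sum_t\langle y_{t-1},d_t\rangle=\sum_k\kappa^k\sum_t\langle s_{t-1}^k,s_t^k-s_{t-1}^k\rangle\\&\ge\sum_k\frac{\kappa^k}2\big(\|s_P^k\|^2-\|s^k\|^2\big)-\frac12\Big(\sum_kw^k\Big)\sum_t\|d_t\|^2.\end{aligned}$$

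In view of (2.4), the sum of the inequalities (3.9) yields

$$\sum_tF_t(x_t)+Q(x_P,c_P,s_P)+\lambda\rho\Gamma+\frac\lambda4\sum_t\|d_t\|^2\le F(u)+Q(x,c,s).$$

Each $\check f_t$ includes the linearization at $x_{t-1}$, and $f^0$ is convex. Hence

$$\sum_tF_t(x_t)\ge f^0(v)+\sum_k\underline\beta^k-\sum_{t=1}^P\frac{g^{k_t}}{p^{k_t}}\|d_t\|.$$

Finally, $(g/p)\|d\|-\frac\lambda4\|d\|^2\le g^2/(\lambda p^2)$, and component $k$ occurs $p^k$ times. This gives (3.4). ∎

### 3.4. Extension: Known constants.

Under (1.2), one inner loop suffices. The upper model of [14] then certifies its result without any probe.

**Theorem 3.5.** *Assume (1.2) and (2.1), and let $\varepsilon>0$. At most $m+9S(\varepsilon)^2$ calls, all at points of $X_R$, suffice to obtain (3.8) with $\eta=0$.*

*Proof.* Let $\delta=\varepsilon/3$ and $\nu^k=\varphi(L^k/\delta)$, so that $L^k=\delta\min\{\nu^k,(\nu^k)^2\}$ and $\sum_k\nu^k=S(\delta)$. Take $\ell^k=L^k$ and $p^k=1+\lfloor S(\delta)\nu^k\rfloor$. Then

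$$\sum_kp^k\le m+S(\delta)^2,\qquad\sum_kw^k\le\delta,\qquad\sum_k(L^k)^2/p^k\le\delta^2.$$

Run the inner loop from $(0,0,0)$ with $\lambda=2\delta$ and $\rho=1$. Return $\bar x=v$, $\check f=F$, and

$$\hat f=f^0(v)+\sum_k\big(\bar\beta^k+L^k\|v-b^k\|\big)\ge f(v).$$

By (3.6) and Lemma 3.1,

$$\hat f\le F(u)+\lambda+\delta^2/\lambda+\delta/2+\bar\varepsilon=F(u)+\varepsilon+\bar\varepsilon.\qquad∎$$

### 3.5. Extension: Unbounded feasible sets.

The methods of [14] stop when they have a small approximate subgradient. We can meet that test without knowing a radius. Fix $y_0\in X$, $R_0>0$, and $\delta_1>0$, and let $E=\varepsilon+(1+\eta)\bar\varepsilon$.

For $i=0,1,\dots$, run the algorithm on the ball of radius $R_i=3^iR_0$ around $y_i$. Let $y_{i+1}$ and $\check f$ be its output, and let $\mu_i$ be the minimum of $\check f$ over the feasible part of that ball. Stop when

$$\zeta_i:=(\check f(y_i)-\mu_i)/R_i\le\delta_1.$$

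**Theorem 3.6.** *Let Assumption 1 hold and let $f$ be bounded below on $X$. The procedure stops after finitely many calls at a point $y\in X$ for which there is a $z$ with*

$$\|z\|\le\delta_1,\qquad f(u)\ge f(y)-E+\langle z,u-y\rangle\quad\text{for all }u\in X.$$

*Suppose in addition that the $L^k$ are global Lipschitz constants, still unknown, and that (1.1) has a solution within distance $D$ of $y_0$. With $\varrho=\max\{3R_0,18D,6E/\delta_1\}$, the number of calls is*

$$O\Big(\frac{L^2\varrho^2}{\varepsilon^2}+\frac{\Lambda\varrho}{\varepsilon}+m\Big(\frac{L\varrho}{\varepsilon}\Big)^{2/3}+m\log\frac{\varrho}{R_0}\Big).$$

*Proof.* Convexity of $\check f$ on the segment from $y_i$ to $u\in X$ gives

$$f(u)\ge\check f(u)\ge\mu_i-\zeta_i\big(\|u-y_i\|-R_i\big)_+\ge\mu_i-\zeta_i\|u-y_{i+1}\|.$$

The right-hand side is finite and concave in $u$. By separation there is a $z$ with $\|z\|\le\zeta_i$ and $f(u)\ge\mu_i+\langle z,u-y_{i+1}\rangle$ on $X$. Since $\mu_i\ge f(y_{i+1})-E$ by Lemma 3.2, the point $y=y_{i+1}$ has the stated property at termination.

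Next, $\zeta_i\le(f(y_i)-f(y_{i+1})+E)/R_i$ and $f(y_i)\le f(y_0)+iE$. As $f$ is bounded below and $R_i$ grows geometrically, the test is eventually met.

If $i\ge1$ and $R_i\ge6D$, the solution lies in the ball of run $i-1$, because $\|y_{i-1}-y_0\|\le R_{i-1}/2$. Then $y_i$ is $E$-optimal and $\zeta_i\le2E/R_i$. Hence the last radius is at most $\varrho$. Sum the bounds of Theorem 3.4 using (1.4). ∎

Thus, under Assumption 1, the finite termination guarantees of [14, Theorems 3.4 and 4.16] have a counterpart that does not need (1.2).

## 4. Lower bounds and the price of unknown constants.

In this section $X$ is the ball of radius $R$, $f^0=0$, and the oracles return the exact value and some subgradient. In the proofs $R=1$.

Given a list $(L^k)$, the *labelled class* consists of all instances in which $f^k$ is convex and $L^k$-Lipschitz on $\mathbb R^n$. The *unlabelled class* is the union of the labelled classes over all permutations of the list. A method may depend on the list. It chooses components and points of $\mathbb R^n$ adaptively and outputs a point $\bar x\in X$.

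**Theorem 4.1.** *There is a universal $c>0$ with the following property. For any list $(L^k)$, any $0<\varepsilon<LR/2$, and all sufficiently large $n$, consider a deterministic method that makes at most $T$ calls.*

(i) *If its output is $\varepsilon$-optimal on the whole unlabelled class, then $T\ge c\,(S(\varepsilon)^2+mJ(\varepsilon))$.*

(ii) *If, on the whole labelled class, its output is $\varepsilon$-optimal and it also estimates the optimal value to within $\varepsilon$, then $T\ge c\,(S(\varepsilon)^2+m)$.*

These bounds match Theorems 3.4 and 3.5. We treat the terms $\Lambda R/\varepsilon$ and $mJ$ in turn, and then prove the theorem.

### 4.1. Unequal constants.

With equal constants one can divide a run into rounds, as in [15]. With unequal constants the components live on different time scales. The next lemma handles all scales together, by a stopping-time argument in the spirit of [6].

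**Lemma 4.2.** *Let $0<\pi^k\le1/4$ and $\sum_k\pi^k=1$. For any sequence $k_1,\dots,k_H$ there are functions $\psi^k:\{1,\dots,H\}\to[0,\infty)$ such that, for all $t$ and $k$,*

$$\psi^{k_t}(t)=0,\qquad\sum_{h\in\mathcal K}(\pi^h)^2\psi^h(t)\ge\frac14,\qquad\mathcal E^k:=\sum_{s=2}^H\big(\psi^k(s)-\psi^k(s-1)\big)^2\le48^2H.$$

*Proof.* Give the index $s$ the weight $\pi_s=\pi^{k_s}$, and let $\gamma_i=144\cdot2^i$. Say that $s$ *$i$-covers* $t$ if $0<|t-s|<1/(\gamma_i\pi_s)$.

Let $I_0=\{1,\dots,H\}$. Let $I_{i+1}$ consist of those $t\in I_i$ that are $i$-covered by indices of $I_i$ of total weight greater than $8/\gamma_i$. An index $s$ $i$-covers at most $2/(\gamma_i\pi_s)$ others, so double counting gives $|I_{i+1}|\le|I_i|/4$. Each $s$ therefore has a unique *level* $i$ with $s\in I_i\setminus I_{i+1}$, and we put $\gamma(s)=\gamma_i$. Then

$$\sum_s\gamma(s)\le H\sum_{i\ge0}4^{-i}\gamma_i=288H.$$

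Fix $t$ and $i$. Among the indices $s<t$ of level $i$ that $i$-cover $t$, if there are any, let $s'$ be the largest. Then $\pi_{s'}<1/\gamma_i$. All the others $i$-cover $s'$, so their weight is at most $8/\gamma_i$. The same applies to the right of $t$. Thus the indices that cover $t$ at their own level have total weight at most $\sum_i18/\gamma_i=1/4$.

For real $t$, define

$$\psi^k(t)=\min\Big\{\frac1{\pi^k},\ \min_{s:k_s=k}\gamma(s)|t-s|\Big\}.$$

For $t\in\{1,\dots,H\}$, we have $\psi^k(t)=1/\pi^k$ unless $k=k_t$ or an index $s$ with $k_s=k$ covers $t$ at its own level. These exceptional components have weight at most $1/2$.

Furthermore, $\mathcal E^k\le\int((\psi^k)')^2\le\sum_{s:k_s=k}2\gamma(s)/\pi^k$, so $\sum_k\pi^k\mathcal E^k\le576H$. The components with $\mathcal E^k>48^2H$ thus have weight at most $1/4$. Replace their functions by zero. For every $t$, components of total weight at least $1/4$ still have $\psi^k(t)=1/\pi^k$, which proves the middle inequality. ∎

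**Proposition 4.3.** *Assume $0<\max_kL^k\le\Lambda/16$ and $n\ge2(T+m)+2$. Every deterministic method with at most $T$ calls has error at least $\Lambda R/(656(T+m))$ on some instance of the labelled class.*

*Proof.* We may disregard components with $L^k=0$. After the method stops, append dummy calls so that there are $H=T+m$ calls and each component is called. Let call $t$ be to component $k_t$ at the point $q_t$.

Before answering call $t$, choose a unit vector $e_t$ orthogonal to $e_1,\dots,e_{t-1}$ and $q_1,\dots,q_{t-1}$. At the end, choose a unit vector $e_{H+1}$ orthogonal to all $e_t$, all $q_t$, and $\bar x$. Put

$$M_t=\frac{e_1+\dots+e_t}{\sqrt{2H}},\qquad x^*=M_H+\frac{e_{H+1}}{\sqrt2},$$

$$C^k=\operatorname{conv}\{M_t:k_t=k\},\qquad D^k=\operatorname{conv}(C^k\cup\{x^*\}).$$

The instance is $f^k=L^k\operatorname{dist}(\cdot,D^k)$. Its optimal value is $0$, attained at $x^*\in X$.

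The answers can be given before the later vectors are chosen. Indeed, the orthogonal projection that annihilates exactly the span of $e_{t+1},\dots,e_{H+1}$ fixes $q_t$. It maps $D^{k_t}$ onto its subset $\operatorname{conv}\{M_s:s\le t,\ k_s=k_t\}$. The point of $D^{k_t}$ nearest to $q_t$ therefore lies in this subset, and it determines the value and a subgradient.

Write the point of $D^k$ nearest to $\bar x$ as $(1-\alpha)y+\alpha x^*$, with $y\in C^k$. Its component along $e_{H+1}$ gives $\alpha\le\sqrt2\operatorname{dist}(\bar x,D^k)$. Since $\|x^*-y\|\le1$,

$$\operatorname{dist}(\bar x,C^k)\le(1+\sqrt2)\operatorname{dist}(\bar x,D^k).$$

Let $x'=\sum_t\alpha_tM_t$ be the projection of $\bar x$ onto $\operatorname{conv}\{M_1,\dots,M_H\}$. By nonexpansiveness, $\operatorname{dist}(x',C^k)\le\operatorname{dist}(\bar x,C^k)$.

Apply Lemma 4.2 with $\pi^k=\sqrt{L^k/\Lambda}$, and let $h^k=\sum_{t\ge2}(\psi^k(t)-\psi^k(t-1))e_t$. Then $\|h^k\|\le48\sqrt H$ and

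$$\langle h^k,x'-y\rangle=\frac1{\sqrt{2H}}\sum_t\alpha_t\psi^k(t)\qquad\text{for every }y\in C^k.$$

Consequently,

$$f(\bar x)\ge\frac{\Lambda}{(1+\sqrt2)\,48\sqrt2\,H}\sum_t\alpha_t\sum_k(\pi^k)^2\psi^k(t)\ge\frac{\Lambda}{656H}.\qquad∎$$

### 4.2. Hidden constants.

**Proposition 4.4.** *Let $r=\lfloor(J(\varepsilon)-1)/6\rfloor\ge1$, and let $n$ be sufficiently large. No deterministic method with at most $r\lceil m/2\rceil$ calls is $\varepsilon$-optimal on the whole unlabelled class.*

*Proof.* Write $J=J(\varepsilon)$ and $\mu=\varepsilon\sqrt{J-1}$. By minimality of $J$, we have $\sum_k\min\{1,L^k/\mu\}>J-1$. Since $m\ge J\ge7$, the $\lfloor m/2\rfloor$ largest entries of the list contribute more than $(J-1)/3\ge2r$ to this sum. Group them greedily, closing a group as soon as its contribution reaches $1$. Each group contributes less than $2$. We obtain disjoint groups $G_1,\dots,G_r$, each with constants adding up to at least $\mu$.

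Pad the run to $r$ rounds of $\lceil m/2\rceil$ calls. A component that has not been assigned a function answers with value $0$ and slope $0$. At the end of round $i$, choose a unit vector $e_i$ orthogonal to $e_1,\dots,e_{i-1}$ and to all points called so far. Choose $e_r$ orthogonal to $\bar x$ as well.

Since $\sum_l|G_l|\le\lfloor m/2\rfloor$, at least $|G_i|$ unassigned components were not called in round $i$. Give $|G_i|$ of them the constants in $G_i$. Each is assigned its constant times the *link* $h_i$, where

$$h_1(x)=\tfrac1{\sqrt2}\big(r^{-1/2}-\langle e_1,x\rangle\big)_+,\qquad h_i(x)=\tfrac1{\sqrt2}\big(\langle e_{i-1}-e_i,x\rangle\big)_+\quad(i\ge2).$$

From then on these components answer truthfully. Their previous calls, if any, were made before round $i$, at points orthogonal to $e_{i-1}$ and $e_i$. The zero answers were therefore correct. Components that are never assigned are identically zero.

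The resulting $f$ vanishes at $r^{-1/2}\sum_ie_i\in X$. On the other hand, telescoping and $\langle e_r,\bar x\rangle=0$ give

$$f(\bar x)\ge\mu\sum_ih_i(\bar x)\ge\mu/\sqrt{2r}\ge\sqrt3\,\varepsilon.\qquad∎$$

*Proof of Theorem 4.1.* We start with the classical construction [13]. Let $f^k(x)=L^k\max_{i\le T+1}\xi_ix_i$, with signs $\xi_i$ to be chosen. At each call, and at the output, take an unassigned coordinate of largest absolute value and choose its sign to make the term nonnegative. Later choices do not change earlier answers. The output has nonnegative value, while the minimum is at most $-L/\sqrt{T+1}$. Thus $(L/\varepsilon)^2\le T+1$.

If $\max_kL^k\le\Lambda/16$, Proposition 4.3 gives $\Lambda/\varepsilon\le656(T+m)$. Otherwise $\Lambda/\varepsilon<16L/\varepsilon\le16(T+1)$. By (1.4), in both parts of the theorem,

$$S(\varepsilon)^2\le1314\,(T+m).\tag{4.1}$$

In case (ii) every component must be called, since a constant could be added to one that is not. So $T\ge m$, and (4.1) concludes.

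In case (i), suppose that $T<m/2$, and answer all calls with zero. Give the largest constants, whose sum is at least $L/2$, to the components that were not called. Let each of these be its constant times $\langle e,\cdot\rangle$, for a unit vector $e$ orthogonal to $\bar x$. The error is at least $L/2>\varepsilon$, a contradiction. Hence $T\ge m/2$. Together with Proposition 4.4, this gives

$$T\ge\frac m2\max\Big\{1,\Big\lfloor\frac{J-1}6\Big\rfloor\Big\}\ge\frac{mJ}{24}.$$

Again (4.1) concludes. ∎

### 4.3. The largest possible gap.

When each link is carried by a single component, randomization does not help to find it. The argument follows [15, 2].

**Proposition 4.5.** *Let the list have $r$ entries equal to $L/r$, with $1\le r\le m/2$, and all others zero. Let $n$ be sufficiently large. Consider a randomized method that makes at most $mr/32$ calls, all at points of $X$. On some instance of the unlabelled class, its error is at least $LR/(4r^{3/2})$ with probability at least $1/2$.*

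*Proof.* Independently draw uniformly random distinct components $k_1,\dots,k_r$ and a uniformly random orthonormal system $e_1,\dots,e_r$. With $\gamma=r^{-3/2}/2$, let

$$f^{k_1}(x)=\frac L{2r}\big(r^{-1/2}-\langle e_1,x\rangle\big)_+,\qquad f^{k_i}(x)=\frac L{2r}\big(\langle e_{i-1}-e_i,x\rangle-\gamma\big)_+\quad(i\ge2).$$

All other components vanish, and the optimal value is $0$. The oracles return slope $0$ whenever the value is $0$.

Consider a fictitious run in which the links are disclosed in order. When $i$ links are disclosed, a call to $k_{i+1}$ discloses $k_{i+1}$ and $e_{i+1}$. Disclosed links answer truthfully, and all other components answer zero.

Given the past of this run, each undisclosed $e_l$ is uniform on the unit sphere of a subspace of dimension at least $n-r$. Hence $\mathbb E\langle e_l,x\rangle^2\le1/(n-r)$ for the next called or output point $x$. For large $n$, Chebyshev's inequality and a union bound show that, with probability at least $5/6$, all these products are at most $\gamma/2$ in absolute value. On this event all the fictitious answers are correct, and the two runs coincide.

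When link $i$ has just been disclosed, or at the start if $i=0$, the component $k_{i+1}$ is uniform among at least $m/2$ candidates. It is hit within the next $m/8$ calls with probability at most $1/4$. Disclosing all links within $mr/32$ calls requires at least $3r/4$ such quick hits. By Markov's inequality this has probability at most $1/3$.

So, with probability at least $1/2$, the runs coincide and $\langle e_r,\bar x\rangle\le\gamma/2$. Telescoping then gives

$$f(\bar x)\ge\frac L{2r}\big(r^{-1/2}-r\gamma\big)=\frac L{4r^{3/2}}.$$

Averaging over the instances completes the proof. ∎

**Corollary 4.6.** *For every list and every $\varepsilon>0$,*

$$S^2+mJ\le(1+m^{1/3})(S^2+m).$$

*For every $m\ge2$ there are a list and an $\varepsilon$ for which $O(m)$ calls suffice on the labelled class, while the unlabelled class has complexity $\Theta(m^{4/3})$ in high dimension. The lower bound also holds for randomized methods that call only points of $X$ and succeed with probability greater than $1/2$.*

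*Proof.* By (1.4), $J\le1+S^{2/3}$. Also, $mS^{2/3}\le m^{1/3}(m+S^2)$. These give the inequality.

For the example, take the list of Proposition 4.5 with $r=\lfloor m^{1/3}\rfloor$, and $\varepsilon=LR/(5r^{3/2})$. Then $S^2=25r^3\le25m$ and $J=r$. Apply Theorems 3.4, 3.5, and 4.1, and Proposition 4.5. ∎

## 5. Conclusions.

Upper models can be used without known Lipschitz constants. It is enough to measure a slope along the direction in which an upper estimate is transported, and to raise the calling frequency of a component when its slope guess fails. Under Assumption 1 this gives:

- a bound of $O(S^2+mJ)$ component calls on a ball, optimal in high dimension among deterministic methods for every unlabelled list of constants and $\varepsilon<LR/2$;
- a posteriori error bounds whenever the oracles disclose upper estimates;
- finite termination with a stopping test of the kind used in [14] when $f$ is bounded below, with no Lipschitz hypothesis if the oracles deliver accuracy on demand.

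Some questions are not addressed. We prove finite termination for positive tolerances, and not convergence of an infinite sequence of iterates to an exact minimizer. With unknown constants, oracles whose error cannot be reduced must accept points outside $X$. We do not use the upper and lower targets of [14], which may make individual calls cheaper. Finally, we count only oracle calls, and we have neither optimized the numerical constants nor tested the method computationally.
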